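# The Query Complexity of $\ell_\infty$ Certification under Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies the robustness of a classifier from black-box queries. In dimension $d$, the standard Neyman–Pearson certificate obtains an $\ell_\infty$ radius by dividing an $\ell_2$ radius by $\sqrt d$. Derivative information can give larger radii, but the known first-order method needs a number of queries linear in $d$, and it has been unclear whether this cost is avoidable. We show that certifying an $\ell_\infty$ ball of radius $r/\sqrt d$ up to a margin $\varepsilon$ takes $\Theta(d/(\varepsilon^2\log d))$ queries, for fixed $r$ and large $d$. For fixed $\varepsilon$, the leading constant grows as $e^{(1/2+o(1))r^2}$. The lower bound covers all adaptive algorithms. It is attained by a non-adaptive method, CosCert, which estimates the true worst-case margin of the smoothed classifier. With $o(d/\log d)$ queries, no method improves on the Neyman–Pearson certificate in the worst case, even where that certificate is loose by an arbitrarily large factor. All results extend to $\ell_p$ perturbations with $p>2$.

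## 1 Introduction

Learned classifiers are now used in settings where an adversary can modify the input, and very small modifications can change their predictions. This has created a demand for certificates, which guarantee that a prediction is constant on a neighborhood of the input. Randomized smoothing [9, 3] is among the few certification methods that scale to large models. It averages a base classifier over Gaussian noise and accesses the model only through its outputs.

Cohen et al. [3] derived the best certificate based on class probabilities from the Neyman–Pearson lemma. The certified region is a Euclidean ball. Against perturbations bounded in $\ell_\infty$, one must then use the inscribed cube. This can be very conservative, for instance when the classifier relies mostly on a small fraction of the coordinates.

Mohapatra et al. [13] used the generalized Neyman–Pearson lemma to add derivatives of the smoothed classifier as constraints. They showed that the derivatives of all orders determine the exact robust region, and they computed the first-order certificates. Their $\ell_2$ and $\ell_1$ certificates use the $\ell_2$ and $\ell_\infty$ norms of the gradient, which they estimate from $O(\sqrt d)$ and $O(\log d)$ queries. Their $\ell_\infty$ certificate uses the $\ell_1$ norm of the gradient, for which their estimator needs order $d$ queries. They describe this cost as impractical and attribute it to the noise of the estimator.

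To our knowledge, two questions have remained open. Can a better estimator, or a different use of the queries, remove the cost in $d$? And how many queries are needed to certify the true $\ell_\infty$ robustness, rather than a first-order bound on it?

In this paper, we answer both questions. Our contributions are the following.

- We prove that estimating the normalized $\ell_1$ norm of the gradient to accuracy $\varepsilon$ takes $\Theta(d/(\varepsilon^2\log d))$ queries. The estimator of [13] can thus be improved by a logarithmic factor, and by no more.
- We prove that complete certification has the same complexity in $d$ and $\varepsilon$, and we find its exponential rate in the radius. The upper bound makes no assumption on the base classifier.
- We show that, with fewer queries, no sound method can guarantee any constant-factor gain over the Neyman–Pearson radius, however loose that radius is.

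## 2 Related Literature

Several papers study the limits of smoothing against $\ell_\infty$ perturbations [1, 8, 15]. They bound the radius that can be guaranteed for all base classifiers with given class probabilities. Such bounds do not apply to a certifier that learns more about the particular classifier, as emphasized in [13]. Certificates of this richer kind use gradients [13], gradients with curvature bounds [11], or a second noise distribution [12]. Our lower bounds cover all of them, since we restrict only the number of queries. Recent work also extends the Neyman–Pearson certificate to mixed inputs [6] and develops cheaper certificates with marginal guarantees [16].

The logarithmic saving is familiar from the estimation of nonsmooth functionals [10, 2, 14]. We take two ideas from that literature: approximating the functional by one with an unbiased estimator, and constructing two priors that noise makes indistinguishable. Trigonometric estimators of this kind appear in [10, 7]. Those results concern passive observations. Here a query is chosen adaptively, involves all coordinates, and returns one bit.

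Our certifier also uses an idea of De, Mossel and Neeman [4, 5] from property testing. Gradients of a smoothed function at a few random points capture its relevant directions, and one can compute with these directions without learning them. Their problems are invariant under rotations. For $\ell_\infty$ robustness, we must also determine how the directions lie relative to the coordinate axes, and this accounts for the leading term of the cost.

## 3 Preliminaries and Notation

We translate the test input to the origin and scale the noise to unit variance. As in [13], we compare one label against the rest. The base classifier is then a measurable function $f:\mathbb R^d\to\{-1,1\}$, and the smoothed classifier retains the label at $\delta$ when

$$h(\delta):=\mathbb E f(\delta+Z)>0,\qquad Z\sim\mathcal N(0,I_d).$$

Fix $p\in(2,\infty]$, and let $q\in[1,2)$ satisfy $1/p+1/q=1$. We write

$$B_p(r)=\{\delta:\|\delta\|_p\le r\,d^{1/p-1/2}\},\qquad N(v)=\max_{\delta\in B_p(1)}\langle v,\delta\rangle=\Big(\frac1d\sum_{i=1}^d|\sqrt d\,v_i|^q\Big)^{1/q}.$$

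Thus $B_p(r)$ is the largest $\ell_p$ ball inside the Euclidean ball of radius $r$, and $N(v)\le\|v\|_2$. For $p=\infty$, the ball has radius $r/\sqrt d$ and $N(v)=\|v\|_1/\sqrt d$. The worst-case margin and the normalized robust radius are

$$m_f(r)=\min_{\delta\in B_p(r)}h(\delta),\qquad R_p(f)=\sup\{r\ge0:m_f(r)>0\},$$

with $R_p(f)=0$ if the set is empty. An algorithm may be randomized, and may query $f$ at arbitrary, adaptively chosen points.

**Definition 3.1 (Complete certifier).** An $(r,\varepsilon)$-certifier accepts with probability at least $2/3$ whenever $m_f(r)\ge\varepsilon$, and with probability at most $1/3$ whenever $m_f(r)\le0$. We denote by $Q_p(d,r,\varepsilon)$ the least worst-case number of queries of such a certifier.

A majority vote over $O(\log(1/\alpha))$ runs reduces both error probabilities to $\alpha$.

**Definition 3.2 (Sound radius).** An algorithm with output $\widehat R$ is $\alpha$-sound if $P(\widehat R>R_p(f))\le\alpha$ for every $f$.

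**Notation.** The Euclidean norm is $\|\cdot\|$. We let $G$ be a standard normal variable with distribution function $\Phi$, and put $\Psi=2\Phi-1$. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$ with the other parameters fixed.

## 4 Query Complexity of Certification

When $h(0)>0$, let $R_{\rm NP}(f)=\Psi^{-1}(h(0))$. The standard certificate is the following.

**Proposition 4.1 ([3]).** If $h(0)>0$, then $h(\delta)>0$ whenever $\|\delta\|<R_{\rm NP}(f)$. In particular, $R_p(f)\ge R_{\rm NP}(f)$.

The first-order $\ell_\infty$ certificate of [13] also requires an upper bound on $N(\nabla h(0))$. We first determine the cost of this statistic. All proofs are in the Appendix.

**Theorem 4.2 (Gradient norm).** There are constants $c=c(p)>0$ and $C$ such that, for $0<\varepsilon\le1/6$ and all sufficiently large $d$, the following holds. The least number of queries that suffices to estimate $N(\nabla h(0))$ within $\varepsilon$, with probability at least $2/3$ for every $f$, lies between

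$$\frac{c\,d}{\varepsilon^2\log d}\qquad\text{and}\qquad\frac{C\,d}{\varepsilon^2\log d}.$$

Our main result concerns complete certification. Define

$$\rho=\sqrt{r^2+2},\qquad z_*=\sqrt{2\log(40\rho^2/\varepsilon)},\qquad \Lambda^2=\rho^2\exp\big(\min\{\rho^2,\ \rho^2/2+\rho z_*\}\big).\tag{1}$$

**Theorem 4.3 (Complete certification).** For each $\zeta\in(0,1/2)$ there is $c=c(p,\zeta)>0$ with the following property. For all $r>0$, all $0<\varepsilon\le\min\{1/2,cr\}$, and all sufficiently large $d$,

$$c\,r^2e^{(1/2-\zeta)r^2}\,\frac{d}{\varepsilon^2\log d}\ \le\ Q_p(d,r,\varepsilon)\ \le\ C\,r^2\Lambda^2\,\frac{d}{\varepsilon^2\log d},$$

where $C$ is an absolute constant. The upper bound is attained by a non-adaptive algorithm that estimates $m_f(r)$ within $\varepsilon/5$ with probability at least $2/3$.

Since $\Lambda^2\le\rho^2e^{\rho^2}$, the bounds match in both $d$ and $\varepsilon$ for each fixed $r$. For fixed $\varepsilon$, they show that the coefficient of $d/\log d$ is $e^{(1/2+o(1))r^2}$ as $r\to\infty$.

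One might hope that fewer queries would still recover part of the gap between $R_{\rm NP}$ and $R_p$. In the worst case, they do not.

**Theorem 4.4 (No gain with fewer queries).** Fix $R>0$, $A\ge1$ and $\eta\in(0,1)$. There is $c>0$ such that the following holds for all sufficiently large $d$. For every $\alpha$-sound algorithm making at most $cd/\log d$ queries, there is a classifier $f$ with

$$|R_{\rm NP}(f)-R|\le\eta,\qquad R_p(f)\ge A\,R_{\rm NP}(f),\qquad P\big(\widehat R>(1+\eta)R_{\rm NP}(f)\big)\le\alpha+\eta.$$

**Remark 4.5.** The cost in $d$ is not specific to Gaussian noise. Suppose the noise has i.i.d. coordinates, with a density that is continuous and positive at its median. Then an $(r,\varepsilon)$-certifier needs at least $cr^2d/(\varepsilon^2\log d)$ queries when $\varepsilon\le\min\{1/2,cr\}$ and $d$ is large, where $c$ depends on $p$ and the density.

The hard instances behind these results are noisy linear classifiers on quantized features. Their $\ell_\infty$ robustness depends on whether the weight vector is spread out or concentrated on a small fraction of the coordinates. After $n$ queries, an algorithm knows each normalized weight only up to noise of variance about $d/n$, even if all other weights are revealed. Noise of variance a large multiple of $\log d$ hides the characteristic function of the weight distribution outside a small interval. That interval determines the second moment, but it can leave the $q$-th absolute moment almost arbitrary when $q<2$.

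## 5 CosCert: Certification with the Optimal Number of Queries

Our algorithm has two steps. The first selects a few directions that govern $h$. The second estimates the projection of $B_p(r)$ onto these directions and minimizes $h$ over it. With the quantities in (1), set

$$s=1/\rho,\qquad k=\lceil(130\Lambda\rho/\varepsilon)^4\rceil,\qquad\gamma=\varepsilon/(100\Lambda).$$

**Step 1.** Draw $y_1,\dots,y_k$ independently from $\mathcal N(0,(1-s^2)I_d)$, and define

$$\mu(y)=\mathbb E[f(y+sZ)Z],\qquad V=k^{-1/2}\big(\mu(y_1),\dots,\mu(y_k)\big)\in\mathbb R^{d\times k}.$$

For a unit vector $u$, we have $|\langle\mu(y),u\rangle|\le\mathbb E|G|\le1$. Hence $\|\mu(y)\|\le1$ and $\|V\|_{\rm op}\le1$. An *$n$-query estimate* $\widehat V$ replaces each $\mu(y_j)$ by an average of $n/k$ independent copies of $f(y_j+sZ)Z$, independently across $j$.

**Step 2.** The projection $V^\top B_p(r)$ has support function $\theta\mapsto rN(V\theta)$. Since our $n$ is much smaller than $d$, the plug-in estimate $N(\widehat V\theta)$ is dominated by noise. We use instead the identity

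$$|x|^q=c_q\int_0^\infty\frac{1-\cos(tx)}{t^{1+q}}\,dt,\qquad c_q^{-1}=\int_0^\infty\frac{1-\cos t}{t^{1+q}}\,dt.\tag{2}$$

Here $c_q\le3$, because $1-\cos t\ge t^2/3$ on $[0,1]$. Given an accuracy $\varepsilon_0$, let $T=24/\varepsilon_0$, and choose $t_0\in(0,T)$ with $6t_0^{2-q}\le(2-q)\varepsilon_0^q$. Let $n$ be the least multiple of $k$ that is at least $4T^2d/\log d$. For a unit vector $\theta\in\mathbb R^k$, define

$$\widehat N(\theta)=\left[c_q\int_{t_0}^T\Big(1-e^{t^2d/(2n)}\,\frac1d\sum_{i=1}^d\cos\big(t\sqrt d\,(\widehat V\theta)_i\big)\Big)\frac{dt}{t^{1+q}}\right]_+^{1/q}.\tag{3}$$

Let $\Theta$ be a finite $\gamma/(2\rho)$-net of the unit sphere of $\mathbb R^k$. Let $\mathcal A$ be a finite $\gamma$-net of the ball of radius $r^2/(4\gamma)$ in $\mathbb R^k$. Neither set depends on $d$.

> **Algorithm 1: CosCert**
>
> **Input:** radius $r$, margin $\varepsilon$, query access to $f$.
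>
> **Step 1:** Draw $y_1,\dots,y_k$.
>
> **Step 2:** For $\theta\in\Theta$, estimate $rN(V\theta)$ by $r\widehat N(\theta)$, using (3) with $\varepsilon_0=\gamma/r$. For $a\in\mathcal A$ and $\theta\in\Theta$, estimate $\|Va\|^2$, $\langle V\theta,Va\rangle$ and $h(Va)$ within $\gamma$ by Lemma C.2. Keep $a$ if the estimates satisfy
> $$\|Va\|^2\le r^2+\tfrac12\qquad\text{and}\qquad\langle V\theta,Va\rangle\le rN(V\theta)+4\gamma\quad\text{for all }\theta\in\Theta.$$
>
> **Output:** the least estimate $\widehat m$ of $h(Va)$ over the kept $a$, or $-1$ if none is kept. Accept if $\widehat m>\varepsilon/2$.

All directions $\theta$ share the same $n$ queries, so $k$ does not enter the leading term of the cost. The other estimates use only $O(d/\log^2d)$ queries. For fixed $p$, $r$ and $\varepsilon$, the algorithm takes $O(d^2)$ operations on real numbers.

## 6 Summary and Discussion

We have determined the cost in the dimension of certifying $\ell_p$ robustness under Gaussian smoothing, for every $p>2$. Order $d/\log d$ queries are needed to guarantee any constant-factor gain over the Neyman–Pearson radius. The same order suffices for complete certification at any fixed normalized radius.

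Our results are asymptotic in $d$, and the nets in CosCert are too large for direct use in practice. The gradient norm estimator, which is (3) with $k=1$, needs no net. Two questions remain. First, when $\varepsilon$ is exponentially small in $r^2$, our bounds leave the dependence on $r$ between $e^{r^2/2}$ and $e^{r^2}$, up to lower-order factors. Second, the lower bounds are for the worst case, and it would be useful to know which training methods produce classifiers that are cheaper to certify.

## References

[1] A. Blum, T. Dick, N. Manoj and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

[2] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[3] J. Cohen, E. Rosenfeld and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

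[4] A. De, E. Mossel and J. Neeman. Is your function low-dimensional? *COLT*, 2019.

[5] A. De, E. Mossel and J. Neeman. Robust testing of low-dimensional functions. *STOC*, 2021.

[6] B. Delattre, H. Wu, P. Caillon, W. Y. B. Lim and Y. Cao. Certified robustness under heterogeneous perturbations via hybrid randomized smoothing. arXiv:2605.12876, 2026.

[7] J. Jin. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *JRSS B*, 2008.

[8] A. Kumar, A. Levine, T. Goldstein and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

[9] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

[10] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

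[11] A. Levine, A. Kumar, T. Goldstein and S. Feizi. Tight second-order certificates for randomized smoothing. arXiv preprint, 2020.

[12] L. Li, J. Zhang, T. Xie and B. Li. Double sampling randomized smoothing. *ICML*, 2022.

[13] J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu and L. Daniel. Higher-order certification for randomized smoothing. *NeurIPS*, 2020. arXiv:2010.06651.

[14] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[15] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

[16] S. H. Zargarbashi, M. S. Akhondzadeh and A. Bojchevski. Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035, 2026.

---

# Appendix

**Additional notation.** For a real random variable $X$, we write $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. A term $o_P(1)$ tends to zero in probability. We set $\operatorname{sgn}(0)=1$.

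## A Construction of the Hard Classifiers

### A.1 Two weight distributions

**Lemma A.1.** For $q\in[1,2)$ and $\eta\in(0,1)$, there are $\lambda>0$ and random variables $X_0,X_1$ whose characteristic functions agree on $[-\lambda,\lambda]$, such that

$$\mathbb EX_0^2=\mathbb EX_1^2=1,\qquad\|X_0\|_{L^q}\le\eta,\qquad\|X_1\|_{L^q}\ge1-\eta.$$

*Proof.* Let $\nu_1$ be uniform on $\{-1,1\}$. Let $\nu_0$ put mass $1/(2L^2)$ on each of $\pm L$ and the rest on $0$, where $L>1$ satisfies $L^{1-2/q}\le\eta/2$. Their $L^q$ norms are $1$ and $L^{1-2/q}$, and their moments agree up to order three.

Take a real Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$. For $0<\lambda\le1/L$, put $K_\lambda(x)=\lambda K(\lambda x)$ and $\Delta=(\nu_1-\nu_0)*K_\lambda$. Then $\int\Delta=0$. Taylor's formula and the matching moments give

$$|\Delta(x)|\le L^4\lambda^5\sup_{|u|\le1}|K^{(4)}(\lambda x+u)|.$$

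Hence $\int(1+x^2)|\Delta(x)|\,dx\to0$ as $\lambda\to0$. With $\Delta_\pm$ the positive and negative parts of $\Delta$, define the probability measures

$$\nu_1'=\frac{\nu_1+\Delta_-\,dx}{1+\int\Delta_+},\qquad\nu_0'=\frac{\nu_0+\Delta_+\,dx}{1+\int\Delta_+}.$$

Their difference is a multiple of $\nu_1-\nu_0-\Delta\,dx$, whose Fourier transform vanishes on $[-\lambda,\lambda]$. Their second moments are finite, and therefore equal. As $\lambda\to0$, the second and $q$-th absolute moments of $\nu_j'$ converge to those of $\nu_j$. Choose $\lambda$ small, rescale both measures to second moment one, and rescale $\lambda$ accordingly. ∎

### A.2 Noisy linear classifiers

Let $\psi$ be a step function with finitely many values, such that $\mathbb E\psi(G)=0$ and $\mathbb E\psi(G)^2=1$. Put $B=\sup|\psi|$ and $\kappa=\mathbb E[G\psi(G)]\le1$. For $\psi=\operatorname{sgn}$, we have $B=1$ and $\kappa=\sqrt{2/\pi}$. Fine quantizations of the identity bring $\kappa$ arbitrarily close to $1$. We apply $\psi$ to vectors coordinatewise, and call $\psi(x)$ the *cell* of $x$.

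Fix $\tau>0$ and $b\in\mathbb R$. For $j\in\{0,1\}$, let $\mathcal D_j$ be the law of

$$f(x)=\operatorname{sgn}\big(b+\langle w,\psi(x)\rangle+\xi_{\psi(x)}\big).$$

Here the $w_i$ are independent copies of $\tau X_j/\sqrt d$, and the $\xi$'s are independent standard normal variables, one for each cell. Since $\mathbb EX_j^2=1$, we have

$$\|w\|=\tau+o_P(1),\qquad\|w\|_\infty=o_P(1),\qquad N(w)=\tau\|X_j\|_{L^q}+o_P(1).\tag{4}$$

**Lemma A.2.** If an algorithm makes at most $\lambda^2d/(4B^2\tau^2\log d)$ queries, then its output laws under $\mathcal D_0$ and $\mathcal D_1$ are at total variation distance $o(1)$, uniformly over such algorithms.

*Proof.* Let $n$ be the number of queries. We may reveal the real number $\langle w,\psi(x)\rangle+\xi_{\psi(x)}$ at each query. A repeated cell gives no new information, so we may assume that all queried cells are distinct. Each answer then carries fresh Gaussian noise.

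Change the laws of $w_1,\dots,w_d$ from those under $\mathcal D_0$ to those under $\mathcal D_1$, one at a time, and consider the change at coordinate $i$. A simulator can draw all other weights itself. Suppose it receives observations $W_1,\dots,W_n$ that are independent $\mathcal N(w_i,B^{-2})$ given $w_i$. If the $l$-th query has $\psi(x_i)=u$, it answers with

$$\sum_{i'\ne i}w_{i'}\psi(x_{i'})+uW_l+\sqrt{1-u^2/B^2}\,G_l,$$

where $G_l$ is a fresh standard normal variable. Given $w$ and the past, this answer has the correct law.

The mean of the $W_l$ is sufficient for $w_i$. The change at coordinate $i$ therefore moves the output law by at most the total variation distance between $X_0+\sigma G$ and $X_1+\sigma G$, where

$$\sigma^2=\frac{d}{nB^2\tau^2}\ge\frac{4\log d}{\lambda^2}.$$

This distance is nonincreasing in $\sigma$, so we may assume equality. Let $g$ be the difference of the two densities. Its Fourier transform vanishes on $[-\lambda,\lambda]$ and is at most $2e^{-\sigma^2t^2/2}$ in modulus. By Plancherel's identity, $\int g^2=O(e^{-\lambda^2\sigma^2})=O(d^{-4})$. Using Cauchy–Schwarz on $[-d,d]$ and Markov's inequality outside it,

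$$\int|g|\le\Big(2d\int g^2\Big)^{1/2}+\frac{2(1+\sigma^2)}{d^2}=O(d^{-3/2}).$$

Summing over the $d$ coordinates proves the claim. ∎

**Lemma A.3.** For each fixed $r$, under either $\mathcal D_j$,

$$\sup_{\|\delta\|\le r}\left|h(\delta)-\Psi\Big(\frac{b+\kappa\langle w,\delta\rangle}{\sqrt{1+\tau^2}}\Big)\right|=o_P(1).$$

*Proof.* Condition on $w$, and let $\bar h$ be the expectation of $h$ over the $\xi$'s. Then

$$\bar h(\delta)=\mathbb E\operatorname{sgn}(b+S_\delta+G),\qquad S_\delta=\sum_iw_i\psi(\delta_i+Z_i).$$

The mean and variance of $\psi(t+G)$ are smooth in $t$ with bounded derivatives. They equal $\kappa t+O(t^2)$ and $1+O(|t|)$, respectively. Uniformly over $\|\delta\|\le r$, it follows that

$$\mathbb ES_\delta=\kappa\langle w,\delta\rangle+O(\|w\|_\infty),\qquad\operatorname{Var}S_\delta=\|w\|^2+O(\|w\|_\infty\|w\|).$$

The centered third absolute moments of the summands add up to at most $8B^3\|w\|_\infty\|w\|^2$. By (4) and the Berry–Esseen theorem, the claim holds with $\bar h$ in place of $h$.

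It remains to compare $h$ with $\bar h$. Let $\pi_\delta$ be the law of the cell $\psi(\delta+Z)$. Its atoms have mass at most $\vartheta^d$, where

$$\vartheta=\sup_{|t|\le r}\max_uP(\psi(t+G)=u)<1.$$

Given $w$, the value $h(\delta)$ is a $\pi_\delta$-weighted average of independent signs. Hoeffding's inequality yields

$$P\big(|h(\delta)-\bar h(\delta)|>1/d\big)\le2\exp\big(-\vartheta^{-d}/(2d^2)\big).$$

Each $\pi_\delta$ is a product of $d$ laws on a fixed finite set. The family $\{\pi_\delta:\|\delta\|\le r\}$ thus contains a $1/d$-net in total variation of size $e^{O(d\log d)}$. A union bound over this net gives $\sup_\delta|h-\bar h|\le5/d$ with probability $1-o(1)$. ∎

## B Proofs of the Lower Bounds

### B.1 Lower bound in Theorem 4.2

Take $\psi=\operatorname{sgn}$, $b=0$, $\tau=6\varepsilon\le1$, and $\eta=1/20$ in Lemma A.1. The Hessian of $h$ has operator norm at most $\mathbb E|G^2-1|\le2$. The Hessian of the approximating function in Lemma A.3 is also bounded when $\|w\|\le2$. If two functions with bounded Hessians differ by at most $\omega\le1$ on the unit ball, finite differences with step $\sqrt\omega$ show that their gradients at $0$ differ by $O(\sqrt\omega)$. Hence

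$$\Big\|\nabla h(0)-\frac{2w}{\pi\sqrt{1+\tau^2}}\Big\|=o_P(1).$$

By (4), $N(\nabla h(0))$ converges in probability under each $\mathcal D_j$. The two limits differ by at least $0.9\cdot2\tau/(\pi\sqrt2)>2.4\,\varepsilon$. An estimator with accuracy $\varepsilon$ therefore identifies $j$ with probability at least $2/3-o(1)$. By Lemma A.2, it makes more than $\lambda^2d/(144\varepsilon^2\log d)$ queries for large $d$. ∎

### B.2 Lower bound in Theorem 4.3

We combine many independent hard classifiers. A perturbation can select any one of them, whereas a query examines only one.

**Construction.** Let $\bar r=r\sqrt{1-\zeta}$ and

$$M=\big\lceil e^{(\bar r-3)_+^2/2}/20\big\rceil.$$

Then $M\ge c_\zeta e^{(1/2-\zeta)r^2}$ for a constant $c_\zeta>0$. Let $m=\lfloor\zeta d\rfloor$, and let $m'$ be the largest multiple of $2^M$ that is at most $d-m$. Write $x'$ for the first $m$ coordinates of $x$, and $x''$ for the next $m'$. Since $2^M$ divides $m'$, there are orthonormal $u_1,\dots,u_M\in\mathbb R^{m'}$ with entries $\pm1/\sqrt{m'}$. Breaking ties by index, set

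$$J(x'')=\arg\max_j\langle u_j,x''\rangle,\qquad f(x)=f_{J(x'')}(x').$$

The $f_j$ are independent classifiers from Section A.2 in dimension $m$, with

$$\psi=\operatorname{sgn},\qquad\eta=\frac{\sqrt\zeta}{20},\qquad\beta=16\varepsilon,\qquad\tau=\frac{\beta}{\kappa r\sqrt\zeta},\qquad b=\frac\beta4.$$

If $c$ is small enough, the condition $\varepsilon\le cr$ ensures $\tau\le1$. Under hypothesis $H_0$, all $f_j$ have law $\mathcal D_0$. Under $H_j$, the classifier $f_j$ has law $\mathcal D_1$ and the others have law $\mathcal D_0$. Writing $h_j$ for the smoothed $f_j$, we have

$$h(\delta)=\sum_{j=1}^MP\big(J(\delta''+Z'')=j\big)\,h_j(\delta').\tag{5}$$

**The margin under $H_0$.** Let $B_p^{(m)}$ denote the ball $B_p$ in dimension $m$. If $\delta\in B_p(r)$, then $\delta'\in B_p^{(m)}(r)$, since $d^{1/p-1/2}\le m^{1/p-1/2}$. For a classifier with law $\mathcal D_0$, equation (4) gives $\kappa|\langle w,\delta'\rangle|\le\beta/20+o_P(1)$.

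Put $h_*=\Psi\big(\beta/(5\sqrt{1+\tau^2})\big)$. By Lemma A.3 and the concavity of $\Psi$ on $[0,\infty)$, each such classifier satisfies

$$h_*-o_P(1)\le h_j(\delta')\le1.5\,h_*+o_P(1),\tag{6}$$

uniformly in $\delta\in B_p(r)$. Moreover, $h_*\ge\Psi(2\varepsilon)\ge2\varepsilon\Psi(1)>\varepsilon$. By (5), $m_f(r)\ge\varepsilon$ with probability $1-o(1)$ under $H_0$.

**The margin under $H_j$.** Let $w$ be the weight vector of $f_j$. Choose $\delta'$ to minimize $\langle w,\delta'\rangle$ over $B_p^{(m)}(r\sqrt{m/d})$, take $\delta''=r\sqrt{m'/d}\,u_j$, and set the remaining coordinates to zero. The two blocks have $\ell_p$ norms at most $rm^{1/p}/\sqrt d$ and $r(m')^{1/p}/\sqrt d$, so $\delta\in B_p(r)$. By (4), $\kappa\langle w,\delta'\rangle\le-0.95\beta+o_P(1)$. Lemma A.3 then gives $h_j(\delta')\le-h_*+o_P(1)$.

If $\bar r\le3$, then $M=1$ and $J=j$ always. Otherwise, $\|\delta''\|\ge\bar r-1$ for large $d$, and

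$$P\big(J(\delta''+Z'')\ne j\big)\le P(G<-2)+(M-1)P(G>\bar r-3)\le0.03+0.05<0.1.$$

From (5) and (6), $h(\delta)\le-0.9h_*+0.15h_*+o_P(1)$. Thus $m_f(r)<0$ with probability $1-o(1)$ under $H_j$.

**Counting queries.** Let $n_0=\lfloor\lambda^2m/(4\tau^2\log m)\rfloor$, and suppose a certifier makes at most $Mn_0/10$ queries. Under $H_0$, some index $j$ receives at most $n_0/10$ queries in expectation. Modify the certifier so that it rejects just before its $(n_0+1)$-st query with $J(x'')=j$. By Markov's inequality, it still accepts with probability at least $2/3-1/10-o(1)$ under $H_0$. Under $H_j$, it accepts with probability at most $1/3+o(1)$.

By simulating the other $M-1$ classifiers, we obtain an algorithm that distinguishes $\mathcal D_0$ from $\mathcal D_1$ with $n_0$ queries. This contradicts Lemma A.2 for large $d$. Hence $Q_p(d,r,\varepsilon)>Mn_0/10$, which is the stated bound. ∎

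### B.3 Proof of Theorem 4.4

Choose $\eta'\in(0,1)$ with $(1-\eta')^3(1+\eta/2)>1$ and $2A\eta'<1$. Apply Lemma A.1 with $\eta'$. Choose $\psi$ and $\tau$ such that $\kappa\ge1-\eta'$ and $\tau/\sqrt{1+\tau^2}\ge1-\eta'$. Set $b=R\sqrt{1+\tau^2}$ and $c=\lambda^2/(4B^2\tau^2)$. By Lemma A.3, uniformly over $\|\delta\|\le2AR$,

$$h(\delta)=\Psi\Big(R+\frac{\kappa\langle w,\delta\rangle}{\sqrt{1+\tau^2}}\Big)+o_P(1).$$

In particular, $R_{\rm NP}(f)=R+o_P(1)$.

Under $\mathcal D_1$, the minimum of the argument of $\Psi$ over $B_p((1+\eta/2)R)$ is at most $R-(1-\eta')^3(1+\eta/2)R+o_P(1)$. So $R_p(f)\le(1+\eta/2)R$ with probability $1-o(1)$, and soundness gives

$$P\big(\widehat R>(1+\eta/2)R\big)\le\alpha+o(1).$$

By Lemma A.2, the same bound holds under $\mathcal D_0$.

Under $\mathcal D_0$, the argument of $\Psi$ is at least $R(1-2A\eta')-o_P(1)$ throughout $B_p(2AR)$. With probability $1-o(1)$, we therefore have

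$$R_p(f)\ge2AR\ge AR_{\rm NP}(f),\qquad|R_{\rm NP}(f)-R|\le\eta,\qquad(1+\eta)R_{\rm NP}(f)\ge(1+\eta/2)R.$$

Averaging over this event yields a classifier with all the required properties. ∎

### B.4 Proof of Remark 4.5

Let $\psi$ be the sign function centered at the median, and let $\kappa$ be twice the density there. After a shift by $t$, the quantized noise has mean $\kappa t+o(t)$ and variance $1+o(1)$ as $t\to0$. Since $p>2$, we have $\|\delta\|_\infty\to0$ uniformly on $B_p(r)$. The proof of Lemma A.3 therefore applies on $B_p(r)$, with $\vartheta=3/4$. Lemma A.2 does not involve the smoothing noise. The argument of Section B.2, with $M=1$ and $\zeta=1/4$, now gives the claim. ∎

## C Proofs of the Upper Bounds

### C.1 Estimation lemmas

In the next two lemmas, $k$ is fixed, while $s>0$ and $y_1,\dots,y_k$ are arbitrary. All error terms are uniform in $f$ and in these points.

**Lemma C.1.** For every unit vector $\theta$, the estimator (3) satisfies $|\widehat N(\theta)-N(V\theta)|\le\varepsilon_0$ with probability $1-o(1)$.

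*Proof.* Put $v=V\theta$, $\hat v=\widehat V\theta$, and $F_t(u)=d^{-1}\sum_i\cos(t\sqrt d\,u_i)$. We can write $\hat v=\sum_{l=1}^nb_lU_l$, where the $U_l$ are independent vectors of the form $f(y_j+sZ)Z$, with weights $b_l=\theta_j\sqrt k/n$. Thus

$$\sum_lb_l^2=\frac1n,\qquad\sum_l|b_l|^3\le\frac{\sqrt k}{n^2}.$$

Let $\mu_l=\mathbb EU_l$. We compare $\hat v$ with $\tilde v=\sum_lb_l\widetilde U_l\sim\mathcal N(v,I_d/n)$, where the $\widetilde U_l\sim\mathcal N(\mu_l,I_d)$ are independent.

Since $f^2=1$, the variable $|\langle\omega,U_l\rangle|$ has the law of $\|\omega\||G|$ for each $\omega\in\mathbb R^d$. Therefore $\langle\omega,U_l\rangle$ and $\langle\omega,\widetilde U_l\rangle$ have equal means, second moments that differ by $\langle\omega,\mu_l\rangle^2$, and third absolute moments $O(\|\omega\|^3)$. Expanding each characteristic function to second order and telescoping the products gives

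$$\big|\mathbb Ee^{\mathrm i\langle\omega,\hat v\rangle}-\mathbb Ee^{\mathrm i\langle\omega,\tilde v\rangle}\big|\le\frac12\sum_lb_l^2\langle\omega,\mu_l\rangle^2+O\Big(\frac{\|\omega\|^3}{n^2}\Big).\tag{7}$$

The first two moments of $F_t(\hat v)$ are averages of real parts of the characteristic function at $\omega=t\sqrt d\,e_i$ and at $\omega=t\sqrt d\,(e_i\pm e_j)$, respectively, where the $e_i$ are the coordinate vectors. In both averages, $\|\omega\|\le2t\sqrt d$, and the mean of $\langle\omega,\mu_l\rangle^2$ is at most $4t^2$. By (7), these moments differ from those of $F_t(\tilde v)$ by

$$O(1/n+d^{3/2}/n^2)=O(d^{-1/2}\log^2d),$$

uniformly in $t\le T$.

The coordinates of $\tilde v$ are independent. Hence $F_t(\tilde v)$ has mean $e^{-t^2d/(2n)}F_t(v)$ and variance at most $1/d$. As $e^{T^2d/n}\le d^{1/4}$, we obtain

$$\sup_{0\le t\le T}\mathbb E\big(e^{t^2d/(2n)}F_t(\hat v)-F_t(v)\big)^2=O(d^{-1/4}\log^2d).$$

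The expression in brackets in (3) thus equals $c_q\int_{t_0}^T(1-F_t(v))t^{-1-q}\,dt+o_P(1)$.

By (2), the same integral over $(0,\infty)$ gives $N(v)^q$. Since $\|v\|\le1$, we have $0\le1-F_t(v)\le\min\{2,t^2/2\}$. The omitted ranges contribute at most

$$\frac{3t_0^{2-q}}{2(2-q)}+6T^{-q}\le\frac{\varepsilon_0^q}2.$$

The lemma follows from $|x^{1/q}-y^{1/q}|\le|x-y|^{1/q}$ for $x,y\ge0$. ∎

The function $t\mapsto F_t(v)$ is $1$-Lipschitz. The integral in (3) may therefore be replaced by a Riemann sum whose number of nodes does not depend on $d$.

Taking $k=1$, $y_1=0$ and $s=1$ gives $V=\nabla h(0)$. Lemma C.1 with $\varepsilon_0=\varepsilon$ then proves the upper bound in Theorem 4.2.

**Lemma C.2.** Fix $a,a'\in\mathbb R^k$ and $\gamma>0$. With $O(d/\log^2d)$ non-adaptive queries, one can estimate $\langle Va,Va'\rangle$ and $h(Va)$ within $\gamma$, with probability $1-o(1)$.

*Proof.* Let $n'=k\lceil d/\log^2d\rceil$, and let $\widehat V_1,\widehat V_2,\dots$ be independent $n'$-query estimates. Each vector $f(y_j+sZ)Z$ has second moment matrix $I_d$. Hence $\widehat V_1a$ has mean $\delta:=Va$ and a covariance matrix $\Omega\preceq\|a\|^2I_d/n'$. The estimator $\langle\widehat V_1a,\widehat V_2a'\rangle$ is unbiased, with variance $O(1/n'+d/n'^2)=o(1)$. This proves the first claim, and also gives a consistent estimate of $\|\delta\|^2$.

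For the second claim, write

$$h(\delta)=e^{-\|\delta\|^2/2}\sum_{l\ge0}\frac{\mathbb E[f(Z)\langle Z,\delta\rangle^l]}{l!}.$$

The $l$-th term is at most $\|a\|^l\,\mathbb E|G|^l/l!$ in absolute value, and these bounds are summable. It therefore suffices to estimate a fixed number of terms consistently. For fixed $l$, draw fresh Gaussian vectors $Z_1,\dots,Z_{n'}$ and use

$$\frac1{n'}\sum_{i=1}^{n'}f(Z_i)\prod_{j=1}^l\langle Z_i,\widehat V_ja\rangle.\tag{8}$$

With $\delta$ in place of each $\widehat V_ja$, this is a sample mean with the desired expectation and variance $O(1/n')$. The difference between the two is $n'^{-1}\sum_if(Z_i)D(Z_i)$, where

$$D(z)=\prod_{j=1}^l\langle z,\widehat V_ja\rangle-\langle z,\delta\rangle^l.$$

For fixed $z,z'$, independence of the $\widehat V_j$ gives

$$\mathbb E[D(z)D(z')]=\big(\langle z,\delta\rangle\langle z',\delta\rangle+z^\top\Omega z'\big)^l-\big(\langle z,\delta\rangle\langle z',\delta\rangle\big)^l.$$

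For every fixed $m$, the $L^m$ norm of $Z_i^\top\Omega Z_{i'}$ is $O(\sqrt d/n')=o(1)$ if $i\ne i'$, and $O(d/n')=O(\log^2d)$ if $i=i'$. The $L^m$ norm of $\langle Z_i,\delta\rangle$ is $O(1)$. By Hölder's inequality, the difference has mean square $o(1)+O(\log^{2l}d/n')=o(1)$. Thus (8) is consistent. ∎

### C.2 Reduction to $k$ directions

We now use the parameters and the random points of Section 5.

**Lemma C.3.** With probability at least $0.99$ over $y_1,\dots,y_k$, all $\delta,\delta'$ with $\|\delta\|^2,\|\delta'\|^2\le r^2+1$ satisfy

$$|h(\delta)-h(\delta')|\le\Lambda\|V^\top(\delta-\delta')\|+\varepsilon/10.$$

*Proof.* Let $Y\sim\mathcal N(0,(1-s^2)I_d)$ and $\Sigma=\mathbb E[\mu(Y)\mu(Y)^\top]$. Let $L_\delta$ be the likelihood ratio of the law of $\delta+Y$ to that of $Y$. Since $h(\delta)=\mathbb Ef(\delta+Y+sZ)$,

$$\nabla h(\delta)=\rho\,\mathbb E\mu(\delta+Y)=\rho\,\mathbb E[\mu(Y)L_\delta(Y)].$$

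Put $t^2=\|\delta\|^2/(1-s^2)\le\rho^2$. Then $\mathbb EL_\delta(Y)^2=e^{t^2}$, and $\log L_\delta(\delta+Y)\sim\mathcal N(t^2/2,t^2)$. Consider the Neyman–Pearson region

$$E=\{y:\log L_\delta(y)>\rho^2/2+\rho z_*\}.$$

It satisfies

$$\mathbb E[L_\delta(Y)1_E(Y)]\le e^{-z_*^2/2},\qquad\mathbb E[L_\delta(Y)^21_{E^c}(Y)]\le\min\{e^{\rho^2},e^{\rho^2/2+\rho z_*}\}=\Lambda^2/\rho^2.$$

Using $\|\mu\|\le1$ on $E$ and Cauchy–Schwarz on $E^c$, we obtain, for every $u$,

$$|\langle\nabla h(\delta),u\rangle|\le\Lambda\sqrt{u^\top\Sigma u}+\rho e^{-z_*^2/2}\|u\|.\tag{9}$$

The matrix $VV^\top$ is an average of $k$ independent matrices with mean $\Sigma$ and Frobenius norm at most one. Hence $\mathbb E\|VV^\top-\Sigma\|_F^2\le1/k$. With probability at least $0.99$, we have $\|VV^\top-\Sigma\|_{\rm op}\le10/\sqrt k$, and then

$$\sqrt{u^\top\Sigma u}\le\|V^\top u\|+\sqrt{10}\,k^{-1/4}\|u\|\qquad\text{for all }u.$$

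Integrate (9) along the segment from $\delta'$ to $\delta$, with $u=\delta-\delta'$ and $\|u\|\le2\rho$. By the choices of $z_*$ and $k$, each of the two error terms is at most $\varepsilon/20$. ∎

### C.3 Upper bound in Theorem 4.3

The sets $\Theta$ and $\mathcal A$ do not depend on $d$. By Lemmas C.1–C.3 and a union bound, with probability at least $0.99-o(1)$, the conclusion of Lemma C.3 holds and every estimate in Algorithm 1 is accurate within $\gamma$. We work on this event.

**The estimate is not too large.** Let $\delta^\star\in B_p(r)$ attain $m_f(r)$. Put

$$a^\star=(V^\top V+\omega I_k)^{-1}V^\top\delta^\star,\qquad\omega=4\gamma^2/r^2.$$

The singular value decomposition of $V$ and the bound $x/(x^2+\omega)\le1/(2\sqrt\omega)$ give

$$\|a^\star\|\le\frac{r^2}{4\gamma},\qquad\|Va^\star\|\le r,\qquad\|V^\top(\delta^\star-Va^\star)\|=\omega\|a^\star\|\le\gamma.$$

Choose $a\in\mathcal A$ with $\|a-a^\star\|\le\gamma$. Then $\|Va\|\le r+\gamma$ and $\|V^\top(\delta^\star-Va)\|\le2\gamma$. As $\gamma\le1/(100\rho)$, we have $(r+\gamma)^2+\gamma\le r^2+1/2$. Also, for each $\theta\in\Theta$,

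$$\langle V\theta,Va\rangle\le\langle V\theta,\delta^\star\rangle+2\gamma\le rN(V\theta)+2\gamma.$$

So $a$ is kept, and Lemma C.3 gives

$$\widehat m\le m_f(r)+2\Lambda\gamma+\varepsilon/10+\gamma\le m_f(r)+\varepsilon/5.$$

**The estimate is not too small.** Let $a$ be any kept vector. Then $\|Va\|^2\le r^2+1$, and the function

$$\theta\mapsto\langle\theta,V^\top Va\rangle-rN(V\theta)$$

is at most $6\gamma$ on $\Theta$. This function is $2\rho$-Lipschitz, so it is at most $7\gamma$ on the unit sphere. Since $rN(V\theta)$ is the support function of the compact convex set $V^\top B_p(r)$, the point $V^\top Va$ lies within distance $7\gamma$ of that set. In other words, some $\delta\in B_p(r)$ has $\|V^\top(\delta-Va)\|\le7\gamma$. By Lemma C.3,

$$\widehat m\ge m_f(r)-7\Lambda\gamma-\varepsilon/10-\gamma\ge m_f(r)-\varepsilon/5.$$

Thus Algorithm 1 is an $(r,\varepsilon)$-certifier for large $d$. Its queries do not depend on earlier answers. Since $T=24r/\gamma=2400\,r\Lambda/\varepsilon$, their number is

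$$\frac{4T^2d}{\log d}+O\Big(\frac d{\log^2d}\Big)\le\frac{Cr^2\Lambda^2d}{\varepsilon^2\log d}$$

for an absolute constant $C$ and all sufficiently large $d$. ∎
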